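# The Optimal Fixed-Budget Gain on the Binary Sphere Model with Exact or Weakly Noisy Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing two search strategies leaves open how far both are from the best possible one. This question is treated for the sphere model restricted to $\{-1,1\}^N$, the points sampled by the Bernoulli perturbations of Simultaneous Perturbation Stochastic Approximation (SPSA). Up to an affine transformation, this function is OneMax, and it is also the error of a classifier on a binary test set. Let the budget satisfy $T\to\infty$ and $T\ln N=o(N)$, and let the evaluations be exact or carry Gaussian noise of strength at most $N^{o(1)}$, which may depend on the function value. The largest expected inner product with the optimum that an adaptive strategy can reach is shown to be

$$(1+o(1))\sqrt{\frac{NT\ln N}{\ln\big(N/(T\ln N)\big)}}.$$

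Earlier bounds differed by a factor of order $\sqrt{\ln N}$. For constant noise of variance $o(N)$ and growing budgets $N^{\alpha+o(1)}$ with $\alpha<1$, the optimum is determined within a factor $\sqrt2+o(1)$. For constant noise of variance much larger than $N$, one averaged SPSA step is asymptotically optimal.

Keywords: algorithm comparison, fixed-budget analysis, black-box complexity, noisy optimization, test set reuse

## 1. Introduction

When function evaluations are expensive, the practical question is how much progress a given number of them can buy. Finck and Beyer [1] put SPSA [2] and Evolution Strategies on a common footing by computing their quality gain per evaluation on the sphere model. Such an analysis orders the strategies under study. To judge how much room for improvement is left, one also needs the best value of the performance measure over all strategies.

This value is determined here for a discrete version of the model. In contrast to [1], the search space is the set $\{-1,1\}^N$ from which SPSA draws its perturbations, and the optimum $\mathbf z$ is an unknown point of this set. After $T$ evaluations a strategy returns a point $\hat{\mathbf x}$, and its gain is $G=\mathrm E\langle\hat{\mathbf x},\mathbf z\rangle$. Three kinds of evaluations are considered:

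- exact values,
- values with noise of constant strength,
- values with noise whose strength depends on the function value.

Two research fields have met this problem. In evolutionary computation the function is called OneMax. Its exact optimization takes $\Theta(N/\ln N)$ evaluations [3, 4, 5]. Fixed-budget results exist for particular heuristics [6] and for unary unbiased algorithms [7], whereas unrestricted black-box complexity has concentrated on the optimization time [8]. In machine learning, $\mathbf z$ is the label vector of a test set, and $G/(2N)$ is the amount by which $T$ accuracy queries can overfit it. A majority vote over random queries gives $G=\Omega(\sqrt{NT})$ for $T\le N$, and counting the possible answer sequences gives $G=O(\sqrt{NT\ln N})$ [9, 10]. The extensions to several classes in [11, 12] are likewise tight only up to logarithmic factors.

It will turn out that neither bound has the right order in general. For $T\to\infty$, $T\ln N=o(N)$ and noise of strength at most $N^{o(1)}$, the optimal gain satisfies

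$$\frac{G^2}{NT}=(1+o(1))\,\frac{\ln N}{\ln\big(N/(T\ln N)\big)}.$$

For $T=N^\alpha$ with $0<\alpha<1$ the right-hand side tends to $1/(1-\alpha)$. Thus, although an exact value has about $\ln N$ digits, these improve on the majority vote only by a constant factor.

The main step is an inequality showing that additive measurements cannot deliver their leading digits without also spending information on the trailing ones. Its model is the decrease of Fisher information under convolution [13, 14]. Here the summands are discrete and the sums are chosen adaptively, so a different proof is needed. The inequality is combined with an area argument as in [15] and with a variance estimate in the spirit of dependence balance [16]. The matching strategy uses the detecting matrices of Lindström [4], in the Fourier form of Bshouty [17].

Section 2 defines the model. Section 3 bounds the gain of every strategy, and Section 4 constructs a strategy attaining the bound for weak noise. Section 5 collects the theorems and compares them with SPSA. Section 6 concludes and lists the cases left open.

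## 2. The Model and the Basic SPSA Step

Let $\mathbf z$ be uniform on $\{-1,1\}^N$. For $\mathbf x\in\{-1,1\}^N$ the sphere model reads

$$f(\mathbf x)=\|\mathbf x-\mathbf z\|^2=2N-2\langle\mathbf x,\mathbf z\rangle .$$

An evaluation returns $f(\mathbf x)+\sigma_\epsilon\mathcal N(0,1)$. With $\sigma=\sigma_\epsilon/2$, the $t$th evaluation is equivalent to observing

$$y_t=\langle\mathbf x_t,\mathbf z\rangle+\sigma\xi_t, \tag{1}$$

where the $\xi_t$ are independent standard normal variables. The strength $\sigma$ is zero, a constant, or a known function of $f(\mathbf x_t)$. The last case includes the normalization $\sigma_\epsilon=2\sigma_\epsilon^*f/N$ of [1], taken at the evaluated point. For it one has $\sigma\le4\sigma_\epsilon^*$.

A strategy chooses each $\mathbf x_t\in\{-1,1\}^N$ from the earlier observations and its own random bits. After $T$ evaluations it returns $\hat{\mathbf x}\in\{-1,1\}^N$. Memory and computing time are unrestricted. Its *gain* and *efficiency* are

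$$G=\mathrm E\langle\hat{\mathbf x},\mathbf z\rangle,\qquad \nu=\frac{G^2}{NT}. \tag{2}$$

Thus $2G$ is the expected quality gain over a random point. Let $G^*$ be the supremum of $G$ over all strategies, and $\nu^*=G^{*2}/(NT)$. Multiplying all points coordinatewise by one random sign vector shows that $G^*$ is also the optimal gain for a worst-case $\mathbf z$.

The reference strategy is one SPSA step from the origin with $W=\lfloor T/2\rfloor$ averaged gradient approximations. It evaluates $\pm\boldsymbol\Delta_w$ for independent uniform sign vectors $\boldsymbol\Delta_1,\dots,\boldsymbol\Delta_W$ and returns the sign vector of the step. For constant noise and $N,T\to\infty$, Appendix B gives

$$G_{\rm SPSA}=(1+o(1))\,N\left(2\Phi\Big(\sqrt{T/(2N+\sigma^2)}\Big)-1\right), \tag{3}$$

where $\Phi$ is the standard normal distribution function.

## 3. Analysis of Arbitrary Strategies

In this section $\sigma\ge0$ is constant. By fixing its random bits, the strategy can be assumed to be deterministic. Information is measured in nats, and $I$ denotes the mutual information between $\mathbf z$ and $\mathbf y=(y_1,\dots,y_T)$.

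### 3.1. Deriving the Information per Evaluation

For a uniform sign $Z$ and any σ-field $\mathcal F$, Pinsker's inequality gives

$$I(Z;\mathcal F)\ge\tfrac12\,\mathrm E\big(\mathrm E[Z\mid\mathcal F]\big)^2. \tag{4}$$

Put $\mathbf m_t=\mathrm E[\mathbf z\mid y_1,\dots,y_t]$. Since the coordinates of $\mathbf z$ are independent, (4) yields $\mathrm E\|\mathbf m_T\|^2\le2I$. The resulting bound $G\le\sqrt{2NI}$ is the one to be improved.

First $I$ is estimated. Let $V_t$ be the variance of $\langle\mathbf x_t,\mathbf z\rangle$ given the past observations. Given the past, $y_t$ has variance $V_t+\sigma^2$, and its covariance with $\langle\mathbf x_t,\mathbf m_t-\mathbf m_{t-1}\rangle$ is $V_t$. By the Cauchy–Schwarz inequality,

$$V_t^2\le(V_t+\sigma^2)\,N\,\mathrm E\big[\|\mathbf m_t-\mathbf m_{t-1}\|^2\mid\text{past}\big].$$

Use $V_t^2\ge(V_t+\sigma^2)(V_t-\sigma^2)$ and sum the orthogonal martingale increments. This gives

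$$\sum_t\mathrm EV_t\le T\sigma^2+2NI .$$

If $\sigma>0$, evaluation $t$ contributes at most $\frac12\mathrm E\ln(1+V_t/\sigma^2)$ to $I$. If $\sigma=0$, then $y_t$ is an integer, and it contributes at most $\frac12\mathrm E\ln(2\pi e(V_t+\frac1{12}))$ by the maximum entropy bound for integer variables [18]. With $v=2I/T$, Jensen's inequality gives $e^v\le2+Nv/\sigma^2$ in the first case and $e^v\le2\pi e(Nv+1)$ in the second. Solving for $v$ proves the following.

**Lemma 1.** *Uniformly in $T$ and in the strategy, $2I\le(1+o(1))T\ln N$ if $\sigma=0$, and $2I\le(1+o(1))T\ln(N/\sigma^2)$ if $0<\sigma^2=o(N)$.*

### 3.2. Distributing the Information over Scales

Next, observers are introduced who watch the run and know most of $\mathbf z$ in advance. They exist only in the analysis.

Give each coordinate $k$ an independent uniform label $u_k\in[0,1]$. Write $\xi_t=B_t([0,1])$, where $B_1,\dots,B_T$ are independent Gaussian white noises on $[0,1]$. Fix a coordinate $i$ and a finite union of intervals $S\subseteq[0,1]$. The *data of $S$* are the $z_k$ with $k\ne i$ and $u_k\in S$, together with the restrictions of all $B_t$ to $S$. Let $\mathcal F_t^S$ be generated by the labels, the data of the complement of $S$, and $y_1,\dots,y_t$. Define

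$$\psi_t^S=\mathrm E[z_i\mid\mathcal F^S_t],\qquad r_{i,L}=\mathrm E(\psi_T^S)^2\ \text{ for }|S|=1/L,\qquad R_L=\sum_{i=1}^Nr_{i,L}. \tag{5}$$

By symmetry, $r_{i,L}$ does not depend on the choice of $S$. A smaller $S$ means a larger σ-field, so $r_{i,L}$ is nondecreasing in $L$.

To relate the $R_L$ to $I$, consider

$$g(a,b)=I(\mathbf z;\mathbf y\mid\mathcal C_{a,b}),$$

where $\mathcal C_{a,b}$ consists of the labels, all $z_k$ with $u_k>a$, and the noises on $(b,1]$. Then $g\ge0$ and $g(1,1)=I$. Let $a=1/L$ and $a'=1/(L+1)$.

By the chain rule, $g(a,a)-g(a',a)$ is the information, given $\mathcal C_{a,a}$, between $\mathbf y$ and the coordinates with labels in $(a',a]$. These coordinates are independent, so this is at least the sum of their individual informations. Each coordinate is included with probability $a-a'$. Hence, by (4),

$$g(a,a)-g(a',a)\ge\frac{R_L}{2L(L+1)}. \tag{6}$$

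If $\sigma=0$, then $g$ does not depend on $b$. Otherwise let $B'$ denote the noises on $(a',a]$, which are independent of $\mathbf z$ and $\mathcal C_{a',a}$. Then

$$g(a',a')-g(a',a)=I(\mathbf z;B'\mid\mathbf y,\mathcal C_{a',a})\le I(\mathbf z,\mathbf y;B'\mid\mathcal C_{a',a})=\frac T2\ln\frac a{a'}. \tag{7}$$

The last equality holds because, given $\mathcal C_{a',a}$, knowing $(\mathbf z,\mathbf y)$ is equivalent to knowing $\mathbf z$ and the $T$ variables $B_t([0,a])$. Summing (6) and (7) over $L$ yields the next lemma.

**Lemma 2.** *For every integer $n\ge1$,*

$$\sum_{L<n}\frac{R_L}{L(L+1)}\le\begin{cases}2I,&\sigma=0,\\ 2I+T\ln n,&\sigma>0.\end{cases}$$

### 3.3. Comparing the Strategy with an Observer

The observer of a set of length $1/L$ faces only the fraction $1/L$ of the summands that hide $z_i$ in (1). One therefore expects this observer to learn $L$ times as much about $z_i$ as the strategy does. The following inequality makes this precise for every adaptive strategy.

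**Lemma 3.** *Let $0<\delta\le1/12$, and let $L\ge2$ and $K\ge1$ be integers. For every $i$,*

$$\mathrm E[\hat x_iz_i]\le\sqrt{\frac{r_{i,L}}{(1-36\delta^2)(L-1)}}+\sqrt{\frac{6\,r_{i,2}\,r_{i,LK}}{\delta^3}}+\frac{5e^{-\delta K/4}}{\sqrt\delta}. \tag{8}$$

The proof is given in Appendix A. It rests on the processes $\psi_t^S/(1+z_i\psi_t^S)$. For disjoint sets $S$ these are orthogonal martingales, provided that the $\psi^S_t$ stay away from $\pm1$. The last two terms of (8) are the price of enforcing this condition.

### 3.4. Determining the Bound on the Gain

Suppose that $0<H=o(N)$ and

$$\sum_{L<n}\frac{R_L}{L(L+1)}\le H\qquad\text{for all }n\le N/H. \tag{9}$$

Keeping only the terms $n\le L<2n$ shows that $R_n\le2nH$ for $n\le N/(2H)$. Put $\lambda=\ln(N/H)$, fix $\delta$, and choose

$$K=\lceil\lambda^2\rceil,\qquad 2\le L\le L^*=\lfloor e^\lambda/\lambda^4\rfloor .$$

Sum (8) over $i$ and apply the Cauchy–Schwarz inequality. The second terms add up to at most

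$$\sqrt{6R_2R_{LK}/\delta^3}=O\big(H\sqrt{LK}\big)=O\big(\sqrt{NH}/\lambda\big).$$

The third terms add up to $O(Ne^{-\delta\lambda^2/4})$. Both sums are bounded by some $E_N=o(\sqrt{NH/\lambda})$ that does not depend on $L$. With $G'=\max\{G-2E_N,0\}$ it follows that

$$R_L\ge(1-36\delta^2)(L-1)\,G'^2/N\qquad(2\le L\le L^*).$$

Insert this into (9). Since $\sum_{L\le L^*}\frac{L-1}{L(L+1)}=(1-o(1))\lambda$, and since $\delta$ is arbitrary, one arrives at the following result.

**Proposition 1.** *If (9) holds with $0<H=o(N)$, then*

$$\boxed{\,G\le(1+o(1))\sqrt{\frac{NH}{\ln(N/H)}}\,}. \tag{10}$$

For $\sigma=0$, only Lemma 1 used that the $\mathbf x_t$ have entries $\pm1$. Hence (10) holds with $H=2I$ for any adaptive sequence of exact real linear measurements whose answers have entropy $0<I=o(N)$.

## 4. A Strategy Attaining the Bound

Throughout this section $T\to\infty$ and $T\ln N=o(N)$. The noise may be state-dependent, with strength at most $s$, where $s\ge1$.

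The coordinates are divided into $J$ blocks of $b$ coordinates each. The strategy works in a fixed number $D$ of rounds with $k=\lfloor T/D\rfloor$ evaluations per round. In each round it reads one signed sum from every block. Section 4.1 describes which sums are read, and Sections 4.2 and 4.3 describe how.

### 4.1. Spreading the Gain Evenly

Fix an integer $m\ge2$. Split a block into $n=m2^D$ equal cells, indexed by $(\iota,\omega)\in\{1,\dots,m\}\times\{-1,1\}^D$. In round $d$, a *class* consists of the cells with common $(\iota,\omega_1,\dots,\omega_{d-1})$. Algorithm 1 maintains a score $X$ on the cells and always measures where the evidence is weakest.

**Algorithm 1** Treatment of one block

1. Set $X_0=0$.
2. For $d=1,\dots,D$:
   - Let $A_d$ be the union of the fraction $1/m$ of the classes with the smallest $|X_{d-1}|$. Break ties by index.
   - Read $U=\sum_{c\in A_d}\omega_d(c)\sum_{i\in c}z_i$.
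   - Set $\gamma_d=U\sqrt{m/b}$, $v_d=\sqrt m\,\omega_d\mathbf 1_{A_d}$ and $X_d=X_{d-1}+\gamma_dv_d$.
3. On each cell $c$ return the sign of $X_D(c)$, with $+1$ for zero.

Let $g_c$ be the sum of $\mathbf z$ over cell $c$, divided by $\sqrt{b/n}$. Suppose first that the $g_c$ are independent standard normal variables and that the readings are exact.

Write avg for the average over the cells. The functions $v_1,\dots,v_{d-1}$ are constant on each class of round $d$, whereas $\omega_d$ has mean zero on it. Therefore the $v_d$ are orthonormal with respect to avg. It follows that the $\gamma_d$ are independent standard normal variables and that $\mathrm E[g\mid\gamma]=X_D/\sqrt n$. The block contributes $\sqrt b\;\mathrm E\operatorname{avg}|X_D|$ to the gain.

Define $A_{D+1}$ by the same rule, and let $h_d$ be the minimum of $|X_{d-1}|$ outside $A_d$. Round $d$ does not change the cells outside $A_d$, so $h_{d+1}\ge h_d$. A cell is changed in round $d$ only if its absolute score is at most $h_d$. With $h=h_{D+1}$ one obtains

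$$\max|X_D|\le h+\sqrt m\,\|\gamma\|_\infty,\qquad\operatorname{avg}|X_D|\ge(1-1/m)\,h .$$

Since $\operatorname{avg}X_D^2=\|\gamma\|_2^2$, this implies

$$\operatorname{avg}|X_D|\ge(1-1/m)\big(\|\gamma\|_2-\sqrt m\,\|\gamma\|_\infty\big). \tag{11}$$

For large $D$ one has $\mathrm E\|\gamma\|_2\sim\sqrt D$ and $\mathrm E\|\gamma\|_\infty=O(\sqrt{\ln D})$. Given $0<\varepsilon<1/4$, fix $m$ and then $D$ so that the expectation of (11) is at least $(1-\varepsilon)\sqrt D$.

Now return to binary $\mathbf z$. Let $b\to\infty$ and allow reading errors that are $o(\sqrt b)$ in probability. The vector $g$ converges in distribution to a standard normal one. All decisions of Algorithm 1 take signs, or compare absolute values, of finitely many linear forms in the readings, and ties that hold identically are resolved by a fixed rule. For almost every $g$, the output is therefore unchanged by small perturbations of $g$ and of the normalized readings. The contribution of the block, divided by $\sqrt b$, is at most $\|g\|_2$ in absolute value, so it is uniformly integrable. Its expectation thus converges to the Gaussian value.

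For $J=o(N)$ take $b=n\lfloor N/(nJ)\rfloor$, and return $+1$ on the leftover coordinates. Then $G\ge(1-\varepsilon-o(1))J\sqrt{bD}$, which gives the following.

**Lemma 4.** *Suppose that $k$ evaluations suffice to read the $J=o(N)$ sums of a round, with errors that are uniformly $o(\sqrt b)$ in probability. Then $\nu^*\ge(1-\varepsilon-o(1))^2J/k$.*

### 4.2. Reading One Sum per Evaluation

The sums $U_j$ of a round involve disjoint sets of coordinates. Hence one evaluation can multiply each of them by an arbitrary sign, while all other coordinates are kept at $+1$. Index $2^\ell$ evaluations by the subsets $e\subseteq\{1,\dots,\ell\}$. For any sign functions $h_j$ one can observe

$$y(e)=\text{const}+\sum_jh_j(e)U_j+\text{noise}. \tag{12}$$

Let $\chi_a(e)=(-1)^{|a\cap e|}$ and $\hat y(a)=2^{-\ell}\sum_e\chi_a(e)y(e)$. For $a\neq\emptyset$ the constant drops out. Given $\mathbf z$ and the earlier rounds, the noise in $\hat y(a)$ is centered normal with standard deviation at most $s2^{-\ell/2}$.

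Taking distinct nonconstant $\chi_a$ as the $h_j$ reads $2^\ell-1$ sums with this error. Suppose $s^2=o(N)$. Choose $\ell\to\infty$ so that $k/2^\ell\to\infty$ slowly enough for $s^2k/2^\ell=o(N)$, and use the design $\lfloor k/2^\ell\rfloor$ times on different blocks. Then $J\sim k$ and $b\sim N/k$, and the errors are $o(\sqrt b)$.

### 4.3. Reading Several Sums per Evaluation

Suppose now that $T/s^2\ge N^c$ for a fixed $c\in(0,1)$. Put

$$\Lambda=\ln(T/s^2),\qquad\lambda=\ln\frac N{T\ln N},\qquad p=\Big\lceil\frac1{c\varepsilon}\Big\rceil,\qquad q=\Big\lfloor\frac{(1-\varepsilon)p\Lambda}\lambda\Big\rfloor .$$

Since $\Lambda/\lambda\ge c$, one has $(p-1+q)/p\ge(1-2\varepsilon)(1+\Lambda/\lambda)$.

*A small system of equations.* Let $C\ge2$ be an integer, and let $\mathcal U\subset\mathbb Z^q$ have at most $C^p$ distinct differences. Choose $\Omega_1,\dots,\Omega_q$ independently and uniformly from $\{0,\dots,C^p-1\}$. A given nonzero difference is orthogonal to $\Omega$ with probability at most $C^{-p}$. Hence some choice makes $U\mapsto\sum_j\Omega_jU_j$ injective on $\mathcal U$.

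Expand $\Omega_j=\sum_{t=1}^pC^{p-t}w_{tj}$ with $0\le w_{tj}<C$. Take further integers $U'_2,\dots,U'_p$, set $U'_1=U'_{p+1}=0$, and define

$$E_t=\sum_{j=1}^qw_{tj}U_j+CU'_t-U'_{t+1},\qquad t=1,\dots,p. \tag{13}$$

The $U'_t$ cancel in $\sum_tC^{p-t}E_t=\sum_j\Omega_jU_j$. Therefore $E_1,\dots,E_p$ determine $U\in\mathcal U$, and then all $U'_t$. In this way $p$ equations with coefficients of absolute value at most $C$ determine a *batch* of $p-1+q$ sums.

*Realizing the coefficients.* This part follows [4, 17]. Let

$$\ell=\lfloor\log_2(k/\ln k)\rfloor,\qquad w_0=\lceil s\,2^{\ell^{2/3}}\ln N\rceil,\qquad C=\lfloor2^{\ell/2-\ell^{2/3}-1}/w_0\rfloor,$$

so that $\ln C=(\frac12-o(1))\Lambda$. Assign one batch to each set $a\subseteq\{1,\dots,\ell\}$ with $\big||a|-\ell/2\big|\le\ell^{2/3}$. There are $(1-o(1))2^\ell$ such sets.

For an integer $w$ with $|w|\le2^{|a|-1}$, select $|w|$ subsets of $a$, of even size if $w>0$ and of odd size if $w<0$. Let $h(e)=1$ if $e\cap a$ is selected, and $h(e)=-1$ otherwise. Then $\hat h(a)=2^{1-|a|}w$, and $\hat h(a')=0$ unless $a'\subseteq a$.

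Run (12) $p$ times. In run $t$, give each sum of batch $a$ the function $h$ whose $w$ is $w_0$ times its coefficient in $E_t$. Decode the batches in order of decreasing $|a|$. After the contributions of the decoded batches are subtracted, $2^{|a|-1}\hat y(a)/w_0$ equals $E_t$ plus a normal error with standard deviation at most $1/\ln N$. Rounding therefore fails with probability $N^{-\omega(1)}$. Using this design $\lfloor k/(p2^\ell)\rfloor$ times gives

$$J=(1-o(1))\,k\,\frac{p-1+q}p=\Theta\Big(\frac{T\ln N}\lambda\Big),\qquad b=\Theta(\lambda e^\lambda).$$

*The range of the sums.* Take $\mathcal U=\{U\in\mathbb Z^q:\|U\|_1\le q\lambda\sqrt b\}$. For large $N$ the number of its differences is at most

$$\big(2e(1+2\lambda\sqrt b)\big)^q=e^{(1+o(1))q\lambda/2}\le C^p .$$

Whatever Algorithm 1 selects, $\|U\|_1$ is at most the total of the absolute cell sums in the $q$ blocks concerned. By Hoeffding's inequality and a union bound over the signs of these $qn$ cell sums, this total exceeds $q\lambda\sqrt b$ with probability at most $2^{qn}e^{-q\lambda^2/2}$. This is $N^{-\omega(1)}$, since $q\lambda=\Theta(\ln N)$ and $\lambda\to\infty$. Hence all sums of all rounds are read exactly with probability $1-o(1)$.

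### 4.4. Summary

Inserting the two designs into Lemma 4 and letting $\varepsilon\to0$ yields the following.

**Proposition 2.** *Let $T\to\infty$ and $T\ln N=o(N)$, and let the noise strength be at most $s$, where $s\ge1$.*

*a) If $s^2=o(N)$, then $\nu^*\ge1-o(1)$.*

*b) If $T/s^2\ge N^c$ for a fixed $c>0$, then*

$$\nu^*\ge(1-o(1))\left(1+\frac{\ln(T/s^2)}{\ln(N/(T\ln N))}\right).$$

## 5. The Optimal Efficiency and Comparison with SPSA

### 5.1. The Sphere without Noise or with Weak Noise

**Theorem 1.** *Let $T\to\infty$ and $T\ln N=o(N)$. Let the noise strength be a function of the true function value that is bounded by $N^{o(1)}$. Then*

$$\boxed{\,\nu^*=(1+o(1))\,\frac{\ln N}{\ln\big(N/(T\ln N)\big)}\,}. \tag{14}$$

*Proof.* A strategy that receives exact values can simulate the noise. The upper bound therefore follows from the case $\sigma=0$, where Lemmas 1 and 2 allow $H=(1+o(1))T\ln N$ in Proposition 1.

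For the lower bound it suffices to treat subsequences along which $\ln T/\ln N$ converges. If the limit is zero, the right-hand side of (14) tends to 1 and Proposition 2a applies. Otherwise Proposition 2b applies, and

$$\ln\frac{N}{T\ln N}+\ln\frac T{s^2}=(1-o(1))\ln N. \qquad\square$$

The theorem covers exact evaluations, every fixed $\sigma_\epsilon$, and every fixed $\sigma_\epsilon^*$. It also determines the order of the gain for all budgets.

**Corollary.** *For exact evaluations, uniformly in $N\ge2$ and $T\ge1$,*

$$G^*=\Theta\left(\min\left\{N,\ \sqrt{\frac{NT\ln N}{\ln(2+N/(T\ln N))}}\right\}\right).$$

*Proof.* By Theorem 1 there are constants $T_0$ and $c_0>0$ such that the claim holds for $T_0\le T\le c_0N/\ln N$. The remaining budgets follow because $G^*$ is nondecreasing in $T$ and lies between $\mathrm E|\sum_iz_i|=\Theta(\sqrt N)$ and $N$. $\square$

As an application, consider a test set with $N$ uniformly random binary labels and $T=N^\alpha$ exact accuracy queries, where $0<\alpha<1$. The best attainable expected accuracy is

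$$\frac12+\frac{1+o(1)}2\sqrt{\frac T{(1-\alpha)N}}.$$

For the same budgets and exact evaluations, (3) gives $\nu_{\rm SPSA}\to1/\pi$, whereas $\nu^*\to1/(1-\alpha)$. The ratio consists of three factors:

- a factor $2$ from omitting the mirrored evaluation,
- a factor $\pi/2$ from spreading the evidence evenly over the coordinates,
- a factor $1/(1-\alpha)$ from reading several integer sums per evaluation.

Theorem 1 shows that no further improvement is possible.

### 5.2. The Sphere with Stronger Constant Noise

**Theorem 2.** *Let $T=N^{\alpha+o(1)}\to\infty$ with $0\le\alpha<1$. Let the noise be constant with $\sigma^2=N^{\beta+o(1)}=o(N)$, where $0\le\beta\le1$. Then*

$$1+\frac{\max\{\alpha-\beta,0\}}{1-\alpha}-o(1)\ \le\ \nu^*\ \le\ 1+\frac{\min\{\alpha,1-\beta\}}{1-\alpha}+o(1). \tag{15}$$

*Proof.* The lower bound is Proposition 2. The noise-free bound gives $\nu^*\le1+\alpha/(1-\alpha)+o(1)$. By Lemmas 1 and 2, condition (9) also holds with

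$$H=(1+o(1))T\ln(N/\sigma^2)+T\ln(N/T)=(2-\alpha-\beta+o(1))\,T\ln N .$$

Since $\ln(N/H)=(1-\alpha+o(1))\ln N$, Proposition 1 gives the other upper bound. $\square$

The limits of the two sides of (15) differ by a factor of at most 2, which is a factor $\sqrt2$ in the gain. They agree if $\alpha=0$, $\beta=0$ or $\beta=1$. Throughout this range the SPSA step has limiting efficiency $1/\pi$ and is not optimal. This changes when the noise dominates.

**Theorem 3.** *If the noise is constant, $\sigma^2/N\to\infty$ and $N,T\to\infty$, then $G_{\rm SPSA}=(1+o(1))G^*$.*

*Proof.* Reveal all coordinates except $z_i$. Whatever points are evaluated, the observations then reduce to $T$ independent $\mathcal N(z_i,\sigma^2)$ variables. Hence $G^*\le N(2\Phi(\sqrt T/\sigma)-1)$, which agrees asymptotically with (3). $\square$

## 6. Summary and Conclusion

The best fixed-budget performance of any adaptive strategy on the binary sphere model was studied. For exact or weakly noisy evaluations and budgets $1\ll T\ll N/\ln N$, the analysis gave

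a) the optimal gain including its leading constant, and

b) a strategy that attains any fixed fraction below one of this gain in a bounded number of rounds.

The same formula gives the largest possible overfitting of a binary test set. It also provides an absolute scale for comparisons such as the one in [1]. On this scale the averaged SPSA step loses a factor of at least $\pi$ in efficiency under the conditions of Theorem 2, and it loses nothing when the noise variance is much larger than $N$.

Several cases are not settled. The gap in (15) remains for $\alpha>0$ and $0<\beta<1$. The leading constants for $\sigma^2=\Theta(N)$ and for $T=\Theta(N/\ln N)$ were not determined, and strong state-dependent noise was not treated. The leading constants are asymptotic, and their accuracy for moderate $N$ was not examined.

## Appendix A. Deriving Inequality (8)

Fix $i$, and write $Z=z_i$ and $r_L=r_{i,L}$. Divide $[0,1]$ into $L$ equal intervals $S_0,\dots,S_{L-1}$, and divide each of them into $K$ equal *pieces*. The interval $S_0$ is used to raise an alarm when many observers become well informed. The other intervals supply the orthogonal martingales.

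**Step 1: Locality.** From $\mathcal F^S_t$ one can compute

$$w_t^S=x_{t,i}Z+\sum_{k\ne i,\ u_k\in S}x_{t,k}z_k+\sigma B_t(S). \tag{A.1}$$

Given the labels and the data outside $S$, the point $\mathbf x_t$ is a function of $w^S_1,\dots,w^S_{t-1}$. By Bayes' formula, the law of $Z$ and the hidden $z_k$ given $\mathcal F_t^S$ is thus proportional to

$$\prod_{t'\le t}\varphi\Big(w_{t'}^S-x_{t',i}Z-\sum_{k\neq i,\ u_k\in S}x_{t',k}z_k\Big).$$

Here $\varphi$ is the normal density of variance $\sigma^2|S|$, or the indicator of zero if $\sigma=0$. This has two consequences:

- $\psi_t^S$ is a fixed function of the labels, of $\mathbf x_1,\dots,\mathbf x_t$ and of $w_1^S,\dots,w_t^S$.
- The law of $w_t^S$ given $\mathcal F^S_{t-1}$ is a fixed function of the labels, of $\mathbf x_1,\dots,\mathbf x_t$ and of $w_1^S,\dots,w_{t-1}^S$.

**Step 2: The alarm.** Let $\mathcal A_t=\mathcal F_t^{[0,1]\setminus S_0}$. This σ-field contains the data of $S_0$, and it is contained in $\mathcal F_t^{S_j}$ for $j\ge1$.

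For a piece $c\subset S_0$ and $\zeta\in\{-1,1\}$, let $\psi_t^{c,\zeta}$ be the value of the function from Step 1 when $Z$ is replaced by $\zeta$ in (A.1) and the evaluated points are kept. It is $\mathcal A_{t-1}$-measurable, and $\psi_t^{c,Z}=\psi_t^c$. Let $\rho^\zeta$ be the first $t\le T$ at which at least $\delta K$ pieces of $S_0$ satisfy $\max_{t'\le t}|\psi_{t'}^{c,\zeta}|>\delta$. Here and below, a first time that does not exist is $\infty$. Put $\rho=\min\{\rho^{+1},\rho^{-1}\}$. Then

$$\{\rho\le t\}\in\mathcal A_{t-1}. \tag{A.2}$$

Markov's inequality and the maximal inequality for the martingale $\psi^c$ give $\mathrm P(\rho^Z\le T)\le r_{LK}/\delta^3$.

Let $\mu=\mathrm E[Z\mid\mathcal A_T]$. Since $[0,1]\setminus S_0$ has length at least $1/2$, one has $\mathrm E\mu^2\le r_2$. For the event $F_\zeta=\{\rho^\zeta\le T\}\in\mathcal A_T$, the inequality $|\mu|\le(1+\mu^2)/2$ yields

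$$\mathrm P(F_\zeta)=2\mathrm P(F_\zeta,Z=\zeta)-\zeta\,\mathrm E[\mu\mathbf 1_{F_\zeta}]\le2\mathrm P(F_\zeta,Z=\zeta)+\tfrac12\mathrm P(F_\zeta)+\tfrac12r_2 .$$

Summing over $\zeta$ gives $\mathrm P(\rho\le T)\le4r_{LK}/\delta^3+2r_2\le6r_{LK}/\delta^3$. Hence

$$\mathrm E[\hat x_iZ\,\mathbf 1_{\rho\le T}]=\mathrm E[\hat x_i\mu\,\mathbf 1_{\rho\le T}]\le\sqrt{6r_2r_{LK}/\delta^3}. \tag{A.3}$$

**Step 3: The observers before the alarm.** Fix $j\ge1$, and abbreviate $\psi^j=\psi^{S_j}$ and $\mathcal F^j=\mathcal F^{S_j}$. For each of the $2K$ pieces $c$ of $S_0\cup S_j$, let $\tau_c$ be the first time with $|\psi^c_t|>\delta$. Permuting the pieces, together with their labels and noises, preserves the joint law and leaves $\mathbf z$ and the run unchanged. The $\tau_c$ are therefore exchangeable.

Let $Q_j$ be the event that, for some $t\le T$ with $t<\rho$, at least $4\delta K$ pieces of $S_j$ have $\tau_c\le t$. At such a time fewer than $\delta K$ pieces of $S_0$ have $\tau_c\le t$, because $t<\rho^Z$. Order the $2K$ pieces by $\tau_c$, breaking ties at random. This order is uniform, and on $Q_j$ less than a quarter of its first $\lceil4\delta K\rceil$ members lie in $S_0$. Hoeffding's inequality for sampling without replacement [19] bounds the probability of such a deviation in a sample of size $n$ by $e^{-n/8}$. Thus $\mathrm P(Q_j)\le e^{-\delta K/2}$.

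Let $\bar\psi_t$ be the average of $\psi^c_t$ over the pieces of $S_j$. Then $\psi_t^j=\mathrm E[\bar\psi_t\mid\mathcal F^j_t]$, and $|\bar\psi_t|\le5\delta$ on $\{t<\rho\}\setminus Q_j$. By (A.2),

$$|\psi_t^j|\le5\delta+\mathrm P(Q_j\mid\mathcal F_t^j)\qquad\text{on }\{t<\rho\}.$$

Let $\theta_j$ be the first time with $|\psi_t^j|>6\delta$. Put $T'=\min\{T,\rho-1\}$, which is a stopping time by (A.2). The maximal inequality for the martingale $\mathrm P(Q_j\mid\mathcal F_t^j)$ gives

$$\mathrm P(\theta_j\le T')\le\eta:=e^{-\delta K/2}/\delta. \tag{A.4}$$

If $\eta>1$, then (8) is trivial, so assume $\eta\le1$.

**Step 4: Orthogonal martingales.** For $t\le T'$ define

$$Y_j(t)=\frac{\psi_t^j}{1+Z\psi_t^j}\ \text{ if }t<\theta_j,\qquad Y_j(t)=0\ \text{ otherwise},$$

and keep $Y_j$ constant after $T'$. Then $Y_j(0)=0$, and $|Y_j|\le1$ because $6\delta\le1/2$.

Let $\mathcal H_t^j$ be generated by $\mathcal F^j_t$ and $Z$. For a bounded $\mathcal F_t^j$-measurable variable $\Gamma$, Bayes' formula reads

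$$\mathrm E[\Gamma\mid\mathcal F^j_{t-1},Z=\zeta]=\frac{\mathrm E[\Gamma\,(1+\zeta\psi_t^j)\mid\mathcal F^j_{t-1}]}{1+\zeta\psi^j_{t-1}}.$$

Apply it to $Y_j(t)$ with $Z$ replaced by $\zeta$. Since $\psi^j$ is a martingale, the drift $d_j(t)=\mathrm E[Y_j(t)-Y_j(t-1)\mid\mathcal H^j_{t-1}]$ equals

$$d_j(t)=-\frac{\mathrm E[\psi_t^j\,\mathbf 1_{\theta_j=t}\mid\mathcal F^j_{t-1}]}{1+Z\psi^j_{t-1}}\qquad\text{on }\{t\le T',\ t\le\theta_j\},$$

and it vanishes elsewhere. The denominator is at least $1/2$, so (A.4) gives $\mathrm E\sum_t|d_j(t)|\le2\eta$. Put

$$\Delta_j(t)=Y_j(t)-Y_j(t-1)-d_j(t),\qquad M_j=\sum_{t=1}^T\Delta_j(t).$$

By Step 1, $\Delta_{j'}(t')$ is a function of the labels, of $Z$, of $\mathbf x_1,\dots,\mathbf x_{t'}$ and of the data of $S_0$ and $S_{j'}$. For $j'\ne j$ and $t'\le t$, all of these are $\mathcal H^j_{t-1}$-measurable. Hence $\mathrm E[\Delta_j(t)\Delta_{j'}(t')]=0$. Exchanging the roles of $j$ and $j'$ covers $t'>t$. Therefore

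$$\mathrm E[M_jM_{j'}]=0\qquad(j\ne j'). \tag{A.5}$$

If a sign $Z$ has mean $\psi\in(-1,1)$, then $\psi/(1+Z\psi)$ has mean $\psi$ and second moment $\psi^2/(1-\psi^2)$. Conditioning on $\mathcal F^j_{T'}$ thus gives $\mathrm EY_j(T)^2\le r_L/(1-36\delta^2)$. Consequently,

$$\begin{aligned}\mathrm EM_j^2&\le\sum_t\mathrm E\big(Y_j(t)-Y_j(t-1)\big)^2\\&=\mathrm EY_j(T)^2-2\sum_t\mathrm E[Y_j(t-1)d_j(t)]\le\frac{r_L}{1-36\delta^2}+4\eta. \end{aligned}\tag{A.6}$$

**Step 5: Conclusion.** The variable $\phi=\hat x_i\mathbf 1_{\rho>T}$ is $\mathcal F^j_T$-measurable for every $j\ge1$, and $T'=T$ wherever $\phi\ne0$. Conditioning on $\mathcal F^j_T$ gives

$$\mathrm E[\phi Z]=\mathrm E[\phi\,\psi_T^j],\qquad\mathrm E[\phi\,Y_j(T)]=\mathrm E[\phi\,\psi_T^j\,\mathbf 1_{\theta_j>T}].$$

By (A.4) and the bound on the drift, $\mathrm E[\phi Z]\le\mathrm E[\phi M_j]+3\eta$. Average over $j=1,\dots,L-1$ and use $|\phi|\le1$, (A.5) and (A.6):

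$$\mathrm E[\phi Z]\le\sqrt{\frac{r_L}{(1-36\delta^2)(L-1)}}+5\sqrt\eta .$$

Adding (A.3) proves (8). $\square$

## Appendix B. Deriving the Gain of the SPSA Step

Half the difference of the observations at $\pm\boldsymbol\Delta_w$ is $\langle\boldsymbol\Delta_w,\mathbf z\rangle+\sigma\xi'_w/\sqrt2$, with independent standard normal $\xi'_w$. Up to a positive factor, $z_i$ times the $i$th component of the step is therefore

$$z_i\sum_{w=1}^W\Delta_{w,i}\Big(\langle\boldsymbol\Delta_w,\mathbf z\rangle+\frac{\sigma\xi'_w}{\sqrt2}\Big)=W+\Xi .$$

Here $\Xi$ is the sum of $W(N-1)$ independent uniform signs and an independent centered normal variable of variance $W\sigma^2/2$. Its variance is $v=W(N-1+\sigma^2/2)$. Splitting the normal variable into small independent parts, the Berry–Esseen theorem gives

$$\mathrm E[\hat x_iz_i]=2\Phi(W/\sqrt v)-1+O(v^{-1/2}).$$

The main term has order $\min\{1,W/\sqrt v\}$, so the error is negligible as $W\to\infty$. Finally, $W^2/v\sim T/(2N+\sigma^2)$, which proves (3).
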